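# A Short Convergence Proof for the Hai–Thuy Algorithm for Strongly Monotone Equilibrium Problems over the Fixed Point Set of a Nonexpansive Semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai and Thuy proved weak convergence of a proximal algorithm for the equilibrium problem over the nonempty fixed point set of a nonexpansive semigroup on a Hilbert space. Their bifunction is strongly monotone, of Lipschitz type, weakly upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. We give a short proof of their theorem by examining only the steps at which the distance to the solution fails to drop sufficiently. The proof gives strong convergence. It requires of the parameters only that the step sizes tend to zero with divergent sum and that the averaging times tend to infinity.

**Keywords:** equilibrium problem, nonexpansive semigroup, proximal mapping, strong monotonicity, strong convergence.

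**AMS Subject Classification:** 47H09; 47H20; 47J25; 65K10.

## 1 Introduction

Let $H$ be a real Hilbert space, and let $f:H\times H\to\mathbb R$ vanish on the diagonal. Given a nonexpansive semigroup $\{T(t)\}_{t\ge0}$ on $H$, write $S$ for the set of its common fixed points. This paper concerns the equilibrium problem

$$\text{find } x^*\in S \text{ such that } f(x^*,y)\ge 0,\quad \forall y\in S. \tag{1.1}$$

Since $S$ is given implicitly, a method for (1.1) should avoid projecting onto it. Hai and Thuy [3] proposed the iteration

$$y^n=\frac1{s_n}\int_0^{s_n}T(t)x^n\,dt,\qquad x^{n+1}=\operatorname*{argmin}_{z\in H}\Big\{\lambda_nf(y^n,z)+\frac12\|z-y^n\|^2\Big\}. \tag{1.2}$$

For $f(x,y)=\langle F(x),y-x\rangle$, this is a form of Yamada's hybrid steepest descent method [12]. For $F(x)=x-u$, it is the scheme whose strong convergence was proved by Shimizu and Takahashi [9]. See also [5] for variational inequalities with semigroup constraints. For strongly monotone Lipschitz-type bifunctions, Anh and Ansari [1] obtained strongly convergent proximal methods when the constraint comes from a variational inequality or from finitely many demicontractive mappings.

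The main result of Hai and Thuy [3, Theorem 2] states that (1.2) converges weakly to the solution of (1.1). Their hypotheses imply Assumption 4.1 below. They also require that $f(x,y)/\|x-y\|$ be bounded above on bounded sets, and that the parameters be monotone with

$$\lambda_n\to0,\qquad \sum_n\lambda_n=\infty,\qquad s_n\to\infty, \tag{1.3}$$

$$\frac{\lambda_{n-1}-\lambda_n}{\lambda_n^2}\to0,\qquad \frac{s_n-s_{n-1}}{s_n\lambda_n^2}\to0. \tag{1.4}$$

Their proof, the only one known to us, first shows that the map $x^n\mapsto x^{n+1}$ is a contraction for large $n$. It then proves that the fixed points $z^n$ of these contractions are bounded and weakly convergent. Finally, it estimates $\|z^n-z^{n-1}\|$ and uses (1.4) to obtain $x^{n+1}-z^n\to0$.

We compare $x^n$ directly with $x^*$. Call a step *slow* if it lowers $\|x^n-x^*\|^2$ by less than $\varepsilon\lambda_n$. Slow steps occur infinitely often, and one inequality shows that the late ones end near $x^*$. All other steps move closer to $x^*$. This argument needs neither the contraction theorem nor the points $z^n$. It also avoids three usual ingredients of direct proofs for such schemes: a preliminary bound on the whole sequence, the demiclosedness principle, and a lemma on recursive inequalities. Under Assumption 4.1 and (1.3) alone, it gives convergence in norm.

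The ingredients have precedents, and our contribution is the way they are combined. The one-step inequality is a variant of the estimate in the proof of Hieu's [4, Lemma 3.4]; see also Muu and Quoc [8] and Muu and Le [7, Theorem 1]. In those estimates the iterates are feasible, so the term $f(x^*,x^{n+1})$ is nonnegative and can be dropped. Here it may be negative and must be kept. Attending to the indices at which a sequence fails to decrease is the idea of Maingé [6], and a similar dichotomy is classical for subgradient methods [10]. The averaging argument in Lemma 1 comes from nonlinear ergodic theory; see Takahashi [11].

Section 2 collects definitions and treats the semigroup averages. Section 3 derives the one-step inequality. Section 4 proves the convergence theorem and its version under a local Lipschitz-type condition.

## 2 Preliminaries

**Definition 1.** Let $C\subset H$ and $\gamma,L>0$. The bifunction $f$ is *$\gamma$-strongly monotone* on $C$ if

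$$f(x,y)+f(y,x)\le-\gamma\|x-y\|^2,\quad\forall x,y\in C.$$

It is of *$L$-Lipschitz type* on $C$ if

$$f(x,y)+f(y,z)-f(x,z)\ge-L\|x-y\|\,\|y-z\|,\quad\forall x,y,z\in C. \tag{2.1}$$

The Lipschitz-type condition of [3, Definition 3] implies (2.1). It bounds the left side of (2.1) from below by $\sum_i\langle u_i(x,y),v_i(y-z)\rangle$ or by $\sum_i\langle u_i(y,z),v_i(x-y)\rangle$, where $\|u_i(x,y)\|\le\beta_i\|x-y\|$, $\|v_i(x)\|\le\alpha_i\|x\|$ and $L=\sum_i\alpha_i\beta_i$. In both cases the Cauchy–Schwarz inequality gives (2.1).

**Definition 2.** A *nonexpansive semigroup* on $H$ is a family of $1$-Lipschitz maps $T(t):H\to H$, $t\ge0$, such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $t\mapsto T(t)x$ is continuous.

We use two textbook facts. The set $S$ is closed and convex. A real-valued, convex, lower semicontinuous function on $H$ is weakly lower semicontinuous and has a subgradient at every point. If $f(p,\cdot)$ is such a function, then, since $f(p,p)=0$, there is a constant $M_p\ge0$ with

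$$f(p,z)\ge-M_p\|z-p\|,\quad\forall z\in H. \tag{2.2}$$

The following lemma is the only place where the semigroup law is needed.

**Lemma 1.** *Suppose that $S\neq\emptyset$, that $\{u^k\}$ is bounded and that $0<t_k\to\infty$. If $v^k:=\frac1{t_k}\int_0^{t_k}T(t)u^k\,dt$ converges weakly to $w$, then $w\in S$.*

*Proof.* The points $T(t)u^k$ are bounded uniformly in $t$ and $k$, because $\|T(t)u^k-q\|\le\|u^k-q\|$ for $q\in S$. Fix $h>0$. For $t\ge h$ we have $\|T(t)u^k-T(h)w\|\le\|T(t-h)u^k-w\|$. Hence, once $t_k>h$,

$$\int_h^{t_k}\|T(t)u^k-T(h)w\|^2\,dt\le\int_0^{t_k}\|T(t)u^k-w\|^2\,dt.$$

The function $\psi(u):=\|u-T(h)w\|^2-\|u-w\|^2$ is affine and continuous, so

$$\psi(v^k)=\frac1{t_k}\int_0^{t_k}\psi(T(t)u^k)\,dt\le\frac1{t_k}\int_0^h\|T(t)u^k-T(h)w\|^2\,dt.$$

The right side tends to $0$, and the left side tends to $\psi(w)=\|w-T(h)w\|^2$. Thus $T(h)w=w$. □

## 3 An inequality for the proximal mapping

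In this section $f(y,\cdot)$ is convex and lower semicontinuous for each $y\in H$. For a nonempty closed convex set $C$ and $\lambda>0$, let $U^C_\lambda y$ be the unique minimizer over $C$ of the strongly convex function $\lambda f(y,\cdot)+\frac12\|\cdot-y\|^2$. Write $U_\lambda:=U^H_\lambda$. The main theorem uses only $C=H$.

**Lemma 2.** *Let $f$ be $\gamma$-strongly monotone and of $L$-Lipschitz type on $C$, and put*

$$\Phi_p(z):=\gamma\|z-p\|^2+2f(p,z).$$

*Then, for $y,p\in C$, $\lambda>0$ and $z=U^C_\lambda y$,*

$$\|z-p\|^2+\Big(1-\frac{\lambda L^2}{\gamma}\Big)\|z-y\|^2+\lambda\Phi_p(z)\le\|y-p\|^2. \tag{3.1}$$

*Proof.* Compare the minimizer $z$ with $z+t(p-z)$, use the convexity of $f(y,\cdot)$, divide by $t$ and let $t\downarrow0$. This gives

$$\langle y-z,p-z\rangle\le\lambda\,[f(y,p)-f(y,z)]. \tag{3.2}$$

Twice the left side equals $\|z-p\|^2+\|z-y\|^2-\|y-p\|^2$. For the right side, (2.1), strong monotonicity and $2Lab\le\gamma a^2+L^2b^2/\gamma$ give in turn

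$$\begin{aligned}
2[f(y,p)-f(y,z)]&\le2f(z,p)+2L\|z-p\|\,\|z-y\|\\
&\le-2f(p,z)-2\gamma\|z-p\|^2+2L\|z-p\|\,\|z-y\|\\
&\le-\Phi_p(z)+\frac{L^2}{\gamma}\|z-y\|^2.
\end{aligned}$$

Substituting into (3.2) yields (3.1). □

## 4 Convergence of the algorithm over the fixed point set

**Assumption 4.1.** The bifunction $f$ vanishes on the diagonal, and:

- **(B1)** $f$ is $\gamma$-strongly monotone on $H$;
- **(B2)** for each $x\in H$, $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,x)$ is weakly upper semicontinuous;
- **(B3)** $S\ne\emptyset$;
- **(B4)** $f$ is of $L$-Lipschitz type on $H$.

These conditions follow from (A1), (A2) and (A4) of [3]. That paper takes the unique solvability of (1.1) as known. For completeness we include the standard argument.

**Proposition 1.** *Under* (B1)–(B3), *problem* (1.1) *has exactly one solution $x^*$.*

*Proof.* We use Ky Fan's inequality [2]: if $K$ is a nonempty, weakly compact, convex set, and $f$ vanishes on the diagonal, is weakly upper semicontinuous in the first variable and is convex in the second, then some $p\in K$ satisfies $f(p,y)\ge0$ for all $y\in K$.

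Take $q\in S$ and $K=\{x\in S:\|x-q\|\le1+M_q/\gamma\}$. For the resulting $p$, we have

$$\gamma\|p-q\|^2\le-f(p,q)-f(q,p)\le M_q\|p-q\|. \tag{4.1}$$

So $\|p-q\|\le M_q/\gamma$, and $p$ is a local minimizer of $f(p,\cdot)$ on $S$. By convexity it is a global one, that is, $p$ solves (1.1). Any two solutions $p,p'$ satisfy $0\le f(p,p')+f(p',p)\le-\gamma\|p-p'\|^2$, so they coincide. □

**Algorithm 1** (Hai and Thuy [3], with fewer restrictions on the parameters).

**Step 0.** Take any $x^0\in H$ and positive sequences $\{\lambda_n\}$, $\{s_n\}$ satisfying (1.3).

**Step 1.** For $n=0,1,2,\dots$, put

$$y^n=\frac1{s_n}\int_0^{s_n}T(t)x^n\,dt,\qquad x^{n+1}=U_{\lambda_n}y^n.$$

(The inclusion $\{s_n\}\subset(0,1)$ in [3] is a misprint, since $s_n\to\infty$ is required there.) Averaging the inequality $\|T(t)x^n-q\|\le\|x^n-q\|$ shows that

$$\|y^n-q\|\le\|x^n-q\|,\quad\forall q\in S. \tag{4.2}$$

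The following result contains [3, Theorem 2].

**Theorem 1.** *Under Assumption 4.1, the iterates $x^n$ of Algorithm 1 converge in norm to the solution $x^*$ of* (1.1).

*Proof.* Write $a_n:=\|x^n-x^*\|^2$, $\Phi:=\Phi_{x^*}$ and $M:=M_{x^*}$. By (2.2),

$$\Phi(z)\ge\gamma\|z-x^*\|^2-2M\|z-x^*\|\ge-M^2/\gamma,\quad\forall z\in H. \tag{4.3}$$

After discarding finitely many steps, we have $\lambda_n\le\gamma/(2L^2)$ for all $n$. Lemma 2 and (4.2) then give

$$\tfrac12\|x^{n+1}-y^n\|^2+\lambda_n\Phi(x^{n+1})\le a_n-a_{n+1}. \tag{4.4}$$

Fix $\varepsilon>0$ and consider the set of slow steps

$$J:=\{n:\ a_n-a_{n+1}<\varepsilon\lambda_n\}.$$

It is infinite, since otherwise $\sum\lambda_n=\infty$ would force $a_n\to-\infty$. Put $\ell:=\limsup_{n\in J,\,n\to\infty}a_{n+1}$.

**Claim 1:** $\limsup_{m\to\infty}a_m\le\ell$.

Given $m>\min J$, let $n$ be the largest element of $J$ below $m$. Since $a_{k+1}\le a_k$ for $k\notin J$, we have $a_m\le a_{n+1}$. The claim follows because $n\to\infty$ as $m\to\infty$.

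**Claim 2:** $\ell\le\varepsilon/\gamma$.

For $n\in J$, inequalities (4.3) and (4.4) give

$$\Phi(x^{n+1})<\varepsilon,\qquad\|x^{n+1}-y^n\|^2\le2\lambda_n(\varepsilon+M^2/\gamma). \tag{4.5}$$

By the first of these and (4.3), $\{x^{n+1}\}_{n\in J}$ is bounded. So is $\{x^n\}_{n\in J}$, because $a_n<a_{n+1}+\varepsilon\lambda_n$ on $J$.

Choose a subsequence of $J$ along which $a_{n+1}\to\ell$ and $x^{n+1}$ converges weakly, say to $w$. By the second inequality in (4.5), also $y^n\rightharpoonup w$. Lemma 1 gives $w\in S$, so $f(x^*,w)\ge0$. Since $f(x^*,\cdot)$ is weakly lower semicontinuous, along this subsequence

$$\gamma\ell\le\gamma\ell+2f(x^*,w)\le\liminf\Phi(x^{n+1})\le\varepsilon.$$

This proves Claim 2. As $\varepsilon>0$ was arbitrary, the two claims give $a_m\to0$. □

*Remark 1.* The proof uses neither (1.4), nor monotonicity of the parameters, nor the bound on $f(x,y)/\|x-y\|$ assumed as (A3) in [3]. For example, $\lambda_n=1/(n+2)$ is allowed, although it violates (1.4).

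Hai and Thuy also treat bifunctions of Lipschitz type on bounded sets, starting the iteration in a prescribed ball [3, Corollary 1]. Lemma 2 covers this case with the same ball and the same bound on the step sizes.

**Corollary 1.** *Assume* (B1)–(B3) *and let $\{\lambda_n\}$, $\{s_n\}$ be positive sequences satisfying* (1.3). *Let $q\in S$ and $\theta>0$, and suppose that $f$ is of $L$-Lipschitz type on $D:=\{z:\|z-q\|\le8\theta/\gamma\}$. Suppose also that $\|U_{\lambda_n}q-q\|\le\theta\lambda_n$ and $\lambda_n\le\gamma/L^2$ for all $n\ge n_0$. Then the iteration* (1.2), *started at any $x^{n_0}\in D$, converges in norm to $x^*$.*

*Proof.* Inequality (3.2) uses only convexity. Applied on $H$ to $u^n:=U_{\lambda_n}q$, it gives $f(q,v)\ge f(q,u^n)-\theta\|v-u^n\|$ for all $v\in H$ and $n\ge n_0$. Since $u^n\to q$, lower semicontinuity shows that (2.2) holds at $q$ with $M_q=\theta$. Hence $\Phi_q>0$ on the boundary of $D$, and (4.1) gives $x^*\in D$.

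Suppose that $n\ge n_0$ and $x^n\in D$. Then $y^n\in D$ by (4.2). For $z:=U^D_{\lambda_n}y^n$, Lemma 2 gives

$$\|z-q\|^2+\lambda_n\Phi_q(z)\le\|y^n-q\|^2,$$

so $z$ is not on the boundary of $D$. An interior minimizer of a convex function is a global minimizer, so $x^{n+1}=z\in D$.

By induction, Lemma 2 applies with $C=D$ and $p=x^*$ at every step. Thus (4.4) holds for large $n$. The proof of Theorem 1 used (B4) only to obtain (4.4), so the rest of it is unchanged. □

## 5 Conclusions

We have reproved the convergence theorem of [3] from one inequality for the proximal step and one property of semigroup averages. Under Assumption 4.1, the argument has the following advantages:

1. It needs no contraction property, no auxiliary sequence of fixed points, and no comparison of consecutive parameters.
2. It gives strong convergence under (1.3) alone.
3. It uses only the scalar Lipschitz-type condition (2.1).

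Hai and Thuy ask whether the proximal mapping is contractive under a simpler Lipschitz-type condition than theirs. We do not settle that question, but Theorem 1 shows that convergence of their algorithm under (2.1) does not depend on the answer.
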